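# Iterative risk-constrained model predictive control with probing: Reaching the strictly feasible optimum with a fixed horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a deterministic nonlinear system that repeats a task under a conditional value-at-risk constraint whose distribution is learned from samples. We modify the iterative model predictive control (MPC) scheme of Zolanvari and Cherukuri: risk certificates are never revoked, runs have deadlines, and the safe set also stores plans computed from random states. The horizon is fixed, and finite-horizon problems are solved exactly. Given one robustly safe initial trajectory, every run reaches the target in finite time, costs never increase, and all runs are safe simultaneously with a prescribed probability. If the target is locally reachable within the horizon, at small cost and with a risk margin, then with the same probability the limiting cost is at most that of any strictly feasible trajectory. No convexity is required. For a Lipschitz constraint function, and under growth and controllability conditions that define an exponent $d$, the excess cost after $N$ samples and $M$ solves is $O(\sqrt{\ln\ln N/N})+\tilde O(M^{-1/d})$. No safe scheme improves the first term when the optimal cost is sensitive to the distribution to first order. The exponent of the second term is worst-case optimal among methods that access the stage cost through solves of the same horizon.

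## I. Introduction

A controller that repeats a task in an uncertain environment has two things to learn. It must find out which states are safe, and it must find a good route through them, even though it plans only a few steps ahead. Zolanvari and Cherukuri [1] addressed this setting by adding distributionally robust risk constraints to learning MPC [2]. They left open whether the iterations can be made to converge to the optimum, and how to secure the nestedness of ambiguity sets on which their cost guarantee rests. This paper gives a modified scheme that needs no nestedness and, under local reachability and strict feasibility, converges to the global optimum.

*Literature review:* The scheme of [1] is recursively feasible, each of its runs is safe with a given probability, and each run approaches the target asymptotically [1, Props. V.1, V.2]. The cost does not increase if consecutive ambiguity sets are nested and the finite-horizon value is continuous at the target [1, Prop. V.3]. Finite-time arrival is proved for locally one-step reachable systems with suitable stage costs [1, Prop. VI.1]. Cheaper approximations of the risk constraint are developed in [3].

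For known constraints, [4] proves that fixed points of learning MPC are optimal for linear-quadratic problems under a constraint qualification. It also enlarges the safe set with simulated trajectories, and [5] expands the set of feasible initial states. The work [6] addresses multiple solution modes through mode-specific terminal ingredients and a bandit rule. In [7], near-optimal policies for discounted problems are built from sampled MPC solutions with a sufficiently long horizon. We know of no earlier rate of convergence to the global optimum for nonconvex iterative MPC with a fixed horizon and a learned risk constraint.

Several of our tools are borrowed. Tracking the remaining time of stored trajectories appears in minimum-time learning MPC [8]. Random states, random input sequences, and analysis by chains of balls come from motion planning [9], [10], as does sampling near the best known path [11]. Our exponent $d$ is a version of the near-optimality dimension [12]. Complexity exponential in the state dimension is known for dual dynamic programming algorithms [13]. Our computational lower bound covers all methods in an oracle model and is patterned on set disjointness [14]. Confidence bounds over geometric epochs are standard [15], and the need for an iterated logarithm goes back to [16]. A related rate for conformal risk control is proved in [17], where it is optimal among correction terms of a given form. Our statistical lower bound concerns the cost of an arbitrary safe scheme.

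*Setup and contributions:* Section III states the problem and Section IV presents the scheme. *First*, given a robust initial trajectory, we prove finite-time arrival, monotone costs, and simultaneous safety of all runs, without nested ambiguity sets, continuity of the value function, or one-step reachability. *Second*, under a local reachability condition like that of [1, Prop. V.4], the limiting cost is at most the best strictly feasible cost, with the prescribed probability. Both results are in Section V. *Third*, Section VI gives rates under growth and controllability conditions. For smooth problems with quadratic growth and a constraint qualification on windows of the horizon length, the statistical term dominates in every state dimension. *Fourth*, Section VII proves the two lower bounds and shows that the second result fails for schemes that store only visited states. Section VIII works out an example.

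## II. Preliminaries

*1) Notation:* The closed Euclidean ball of radius $h$ about $y$ is $B_h(y)$. We write $[a]_+=\max\{a,0\}$ and $1/\infty=0$. The symbol $\tilde O$ hides logarithmic factors. A minimum over the empty set is $+\infty$, and ties are broken by a fixed measurable rule.

*2) Conditional value-at-risk:* For $\beta\in(0,1)$ and a random variable with $|Z|\le G$, the conditional value-at-risk under a distribution $\mu$ is [18]
$$\operatorname{CVaR}^\mu_\beta[Z]=\min_{|\eta|\le G}\big\{\eta+\beta^{-1}\mathbb E^\mu[Z-\eta]_+\big\}.\tag{1}$$
It is concave in $\mu$ and at most $\sup Z$.

## III. Problem Statement

Let $\mathcal X\subset\mathbb R^{n_x}$, $\mathcal U\subset\mathbb R^{n_u}$, and $\mathcal W\subset\mathbb R^{n_w}$ be compact, with $0\in\mathcal U$, and put $D=\operatorname{diam}\mathcal X$. The dynamics $f$, stage cost $r\ge0$, and constraint function $g:\mathcal X\times\mathcal W\to\mathbb R$ are known and continuous. The target satisfies $f(x_F,0)=x_F$, and $r$ vanishes exactly at $(x_F,0)$. The distribution $\mathbb P$ of $w\in\mathcal W$ is unknown. Write
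$$\rho_\mu(x)=\operatorname{CVaR}_\beta^\mu[g(x,w)],\qquad\rho=\rho_{\mathbb P}.$$
These functions are continuous in $x$ by (1). Given $x_S\ne x_F$ and $\delta>0$, the problem of [1] is
$$\begin{aligned}J^*=\min\ &\textstyle\sum_{t\ge0}r(x_t,u_t)\\ \text{s.t. }\ &x_0=x_S,\quad x_{t+1}=f(x_t,u_t),\\ &x_t\in\mathcal X,\quad u_t\in\mathcal U,\quad\rho(x_t)\le\delta\quad\forall t\ge0.\end{aligned}\tag{2}$$
By compactness, $(x_t,u_t)\to(x_F,0)$ along every trajectory of finite cost.

A *path* $\sigma$ is a finite sequence $(x_0,u_0,\dots,u_{T-1},x_T)$ of states in $\mathcal X$ and inputs in $\mathcal U$ that obeys the dynamics. Its length is $|\sigma|=T\ge0$ and its cost is $J(\sigma)=\sum_{t<T}r(x_t,u_t)$. It lies in a set if all its states do. A path ending at $x_F$ is identified with the trajectory that then rests there.

For $s\ge0$, define
$$\mathcal X_{\rm rob}=\{x\in\mathcal X\mid\max_{w}g(x,w)\le\delta\},\qquad\mathcal X_s=\mathcal X_{\rm rob}\cup\{x\in\mathcal X\mid\rho(x)\le\delta-s\}.$$
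Thus $\mathcal X_0$ is the set of feasible states. The open set $\mathcal O=\bigcup_{s>0}\operatorname{int}\mathcal X_s$ contains all interior points of $\mathcal X$ with $\rho<\delta$. A feasible trajectory is *strictly feasible* if $x_t\in\mathcal O$ for all $t\ge1$. Let $J^\circ\ge J^*$ be the infimum of the costs of such trajectories.

**Assumption III.1** *(Robust initial path):* A path in $\mathcal X_{\rm rob}$ from $x_S$ to $x_F$ is known. Its length is $T_0$ and its cost is $J^0$. •

**Assumption III.2** *(Local reachability of the target):* There is $s_F>0$ such that, for every $\gamma>0$, each $x\in\mathcal X$ close enough to $x_F$ is joined to $x_F$ by a path in $\mathcal X_{s_F}$ of cost at most $\gamma$ and length at most $K$. •

Here $K\ge1$ is the prediction horizon. The first assumption is [1, Assumption IV.1]. The second corresponds to the hypothesis of [1, Prop. V.4], with a risk margin in place of the distributionally robust constraint. It restricts the system only near $x_F$.

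## IV. Risk-Constrained Iterative MPC with Probing

### A. Components of the Iterative Framework

*1) Runs and deadlines:* Iteration $j\ge1$ executes one *run*, a path from $x_S$ to $x_F$ with states $x_t^j$, length $T_j$, and cost $J^j$. We set $x_t^j=x_F$ for $t\ge T_j$. The deadline of the run is
$$H_j=T_0+\lceil\ln^2j\rceil.$$

*2) Data and certified states:* The controller reads an i.i.d. sequence $w_1,w_2,\dots$ from $\mathbb P$. It starts with $N_0\ge0$ samples and gains one per executed step, so $N_j=N_{j-1}+T_j$. Let $G=\max|g|$ and
$$\mathcal F=\{[g(x,\cdot)-\eta]_+\mid x\in\mathcal X,\ |\eta|\le G\},\qquad a_N=\sup_\mu\mathbb E^\mu\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_{l=1}^N\phi(w_l)-\mathbb E^\mu\phi\Big|.$$
The number $a_N$ does not depend on $\mathbb P$, and the upper bounds in the Appendix may be used in its place. Fix a confidence $\zeta\in(0,1)$. For $i\ge0$, set
$$\alpha_i=\frac{1-\zeta}{(i+1)(i+2)},\qquad\theta_i=\frac1\beta\Big(a_{2^i}+G\sqrt{2^{1-i}\ln(1/\alpha_i)}\Big).$$
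Let $\hat\rho_i$ be the risk under the empirical distribution of the first $2^i$ samples. The inequality $\hat\rho_i(x)+\theta_i\le\delta$ enforces the risk constraint over the ambiguity set $\{\mu\mid\sup_x|\rho_\mu(x)-\hat\rho_i(x)|\le\theta_i\}$. The *certified set* after run $j$ is
$$\mathcal C^j=\mathcal X_{\rm rob}\cup\bigcup_{i:\,2^i\le N_j}\{x\in\mathcal X\mid\hat\rho_i(x)+\theta_i\le\delta\}.\tag{3}$$
These sets are compact and increasing, whether or not the ambiguity sets are nested. For $N\ge1$, put $\epsilon(N)=2\min\{\theta_i\mid2^i\le N\}$.

**Lemma IV.1** *(Reliability of the certified sets):* There is an event $\mathcal E$, determined by the sample sequence and of probability at least $\zeta$, on which
$$\mathcal C^0\subseteq\mathcal X_0,\qquad\mathcal X_{\epsilon(N_j)}\subseteq\mathcal C^j\subseteq\mathcal X_0\quad\forall j\ge1.\tag{4}$$
Moreover, $\epsilon(N)\to0$. If $g$ is Lipschitz in $x$, uniformly in $w$, then $\epsilon(N)=O(\sqrt{\ln\ln N/N})$.

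*Proof.* Let $\mathcal E$ be the event that $\sup_x|\hat\rho_i(x)-\rho(x)|\le\theta_i$ for all $i$. By (1) and Proposition A.1, the $i$th inequality fails with probability at most $\alpha_i$, and $\sum_i\alpha_i=1-\zeta$. On $\mathcal E$ we have $\rho\le\hat\rho_i+\theta_i\le\rho+2\theta_i$, which gives (4). The decay of $\epsilon$ follows from Proposition A.1 and $\ln(1/\alpha_i)=O(\ln i)$. ∎

*3) Safe set and cost-to-go:* The safe set $\mathcal S$ is a finite collection of paths ending at $x_F$. To *store* a path is to add it and all its tails, including the tail of length zero. Define
$$Q(x,\tau)=\min\{J(\pi)\mid\pi\in\mathcal S\text{ starts at }x,\ |\pi|\le\tau\}.$$

*4) Finite-horizon problem:* Let $\mathcal C$ be the current certified set. With $\tau$ steps remaining, put $k=\min\{K,\tau\}$ and solve
$$\mathcal J(x,\tau)=\min\{J(\sigma)+Q(y,\tau-k)\mid\sigma\text{ is a path in }\mathcal C\text{ from }x\text{ to some }y,\ |\sigma|=k\}.\tag{5}$$
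A finite minimum is attained, because $\mathcal C$ and $\mathcal U$ are compact and $\mathcal S$ is finite. The minimizer followed by the stored path that attains $Q$ is called the *plan*. It leads from $x$ to $x_F$ in at most $\tau$ steps and costs $\mathcal J(x,\tau)$.

### B. The Iterative Framework

> *[Informal description of Algorithm 1]:* Each iteration first performs the task in receding-horizon fashion. It then solves (5) from random states, called probes, which are scattered around the latest run at random scales. One more solve starts from the end of a random input sequence. These extra plans are computed on the model and stored. They are not applied to the plant.

**Algorithm 1** (Probing-Iterative-MPC). Store the initial path and set $\mathcal C=\mathcal C^0$. For $j=1,2,\dots$:

1. *Run.* Start at $x_0^j=x_S$. While $x_t^j\ne x_F$, solve (5) at $(x_t^j,H_j-t)$ and apply the first input.
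2. *Update.* Store the run and set $\mathcal C=\mathcal C^j$.
3. *Sweep.* For $t=H_j-1,\dots,1$, draw $\ell$ uniformly from $\{0,\dots,H_j\}$ and $y$ uniformly from $B_{2^{-\ell}D}(x_t^j)$. If $\mathcal J(y,H_j-t)<\infty$, store the plan.
4. *Rollout.* Draw $T\ge1$ with probability $2^{-T}$, and draw $T$ inputs from a fixed distribution with support $\mathcal U$. If $T\le H_j$, these inputs generate a path in $\mathcal C$ from $x_S$ to some $y$, and $\mathcal J(y,H_j-T)<\infty$, store that path followed by the plan.

All draws use fresh randomness, independent of the samples. Every stored path lies in the current certified set and has length at most the current deadline. Iteration $j$ solves (5) at most $2H_j$ times.

**Remark IV.2** *(Computation):* As in [1], the finite-horizon problem may be nonconvex and has a growing finite terminal set, and we assume that it is solved globally. We count solves and make no claim about the effort of each one. •

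## V. Properties of Probing-Iterative-MPC

The following observation is used throughout.

**Lemma V.1** *(Splicing):* Let $\sigma$ be a path in $\mathcal C$ from $x$ to $y$ with $|\sigma|\le K$. Let $\pi\in\mathcal S$ start at $y$, and suppose $|\sigma|+|\pi|\le\tau$. Then $\mathcal J(x,\tau)\le J(\sigma)+J(\pi)$.

*Proof.* Concatenate the paths and let $k=\min\{K,\tau\}\ge|\sigma|$. If the result has length at most $k$, extend it to length $k$ by resting at $x_F$, where $Q=0$. Otherwise, cut it at time $k$. The remainder is a tail of $\pi$ of length at most $\tau-k$. Either case gives a candidate for (5) with value at most $J(\sigma)+J(\pi)$. ∎

**Theorem V.2** *(Finite-time arrival, safety, and convergence):* Let Assumption III.1 hold and let $K\ge1$.

1. For every realization, (5) is feasible at every step of every run, $T_j\le H_j$, and $J^j\le J^{j-1}$.
2. On $\mathcal E$, and hence with probability at least $\zeta$, we have $\rho(x_t^j)\le\delta$ for all $j$ and $t$.
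3. If Assumption III.2 also holds, then $J^*\le\lim_jJ^j\le J^\circ$ almost surely on $\mathcal E$. If moreover $J^\circ=J^*$, then on the same event every cluster point of the runs, pointwise in $t$, solves (2).

*Proof.* Let $\pi$ be any path from $x_S$ stored before run $j$. Lemma V.1 with $|\sigma|=0$ gives $\mathcal J(x_S,H_j)\le J(\pi)$.

Suppose that $\mathcal J(x_t^j,H_j-t)$ is finite and $x_t^j\ne x_F$. Then $t<H_j$, since $\mathcal J(\cdot,0)$ is finite only at $x_F$. Removing the first step of the plan and applying Lemma V.1 gives
$$\mathcal J(x_{t+1}^j,H_j-t-1)\le\mathcal J(x_t^j,H_j-t)-r(x_t^j,u_t^j).$$
By induction, (5) remains feasible and the run ends by time $H_j$. Summation yields
$$J^j\le\mathcal J(x_S,H_j)\le J(\pi).\tag{6}$$
Taking the previous run as $\pi$ proves part 1. Run $j$ lies in $\mathcal C^{j-1}$, so (4) proves part 2. It also shows that $J^j\ge J^*$ on $\mathcal E$.

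For part 3, assume $J^\circ<\infty$, and fix $\gamma>0$ and a sample sequence in $\mathcal E$. Let $V$ be an open neighborhood of $x_F$ supplied by Assumption III.2 for this $\gamma$. Take a strictly feasible trajectory of cost less than $J^\circ+\gamma$. It has $x_T\in V$ for some $T\ge1$, and $x_1,\dots,x_T\in\operatorname{int}\mathcal X_s$ for some $s\in(0,s_F]$.

By continuity, all input sequences in a nonempty relatively open subset of $\mathcal U^T$ generate paths in $\mathcal X_s$ that end in $V$ and cost less than $J^\circ+\gamma$. The rollouts are i.i.d. and fall in this subset with positive probability. Almost surely they do so infinitely often.

Since $N_j\ge j$, for all large $j$ we have $\mathcal X_s\subseteq\mathcal C^j$ and $H_j\ge T+K$. Assumption III.2 and Lemma V.1 show that such a rollout then stores a path from $x_S$ of cost at most $J^\circ+2\gamma$. By (6), $\lim_jJ^j\le J^\circ+2\gamma$. Now let $\gamma\to0$ along a sequence.

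Finally, pointwise limits of feasible trajectories are feasible. By Fatou's lemma, a cluster point of the runs costs at most $\lim_jJ^j$. ∎

Call a scheme *$\zeta$-safe* if, for every distribution on $\mathcal W$, all its runs are feasible with probability at least $\zeta$. Algorithm 1 is $\zeta$-safe.

**Remark V.3** *(Why strict feasibility appears):* A $\zeta$-safe scheme visits a given state $x\notin\mathcal X_{\rm rob}$ with $\rho(x)=\delta$ with probability at most $1-\zeta$. Indeed, mix $\mathbb P$ with weight $s$ on a maximizer of $g(x,\cdot)$. By concavity, $x$ becomes infeasible, while the law of the first $N$ samples moves by at most $Ns$ in total variation. Let $s\to0$ and then $N\to\infty$. •

## VI. Regular Problems

The rollouts cover systems that have no controllability away from the target, but the preceding argument gives no rate. Rates come from the sweeps. They depend on how far a nearly optimal run can be from the optimum, and on how accurately intermediate states must be placed.

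**Definition VI.1** *(Regularity):* Let $1\le q\le p\le\infty$ with $q<\infty$. Problem (2) is *$(p,q)$-regular* if there are an optimal trajectory $(x^*,u^*)$ and constants $C\ge1$ and $\Delta_0\in(0,1/e]$ such that the following hold for all $\Delta\in(0,\Delta_0]$. Here
$$\lambda=\ln(1/\Delta),\qquad h=\big(\Delta/(C\lambda)\big)^{1/q}.$$

- **(R1)** Every feasible trajectory of cost at most $J^*+\Delta$ satisfies $\|x_t-x_t^*\|\le C\Delta^{1/p}$ for all $t$.
- **(R2)** There are $m\ge2$, times $0=t_0<\dots<t_m\le C\lambda$ with gaps at most $K$, and points $y_1,\dots,y_{m-1}$ with the following property. For any $b_k\in B_h(y_k)$, $1\le k<m$, some path in $\mathcal X_{\Delta/C}$ from $x_S$ to $x_F$ has length $t_m$, passes through each $b_k$ at time $t_k$, and costs at most $J^*+\Delta$.

We set $d=n_x(1/q-1/p)$ if $q<p$. If $q=p$, then $d$ denotes any positive number. •

Condition (R1) always holds with $p=\infty$, and $p=2$ is quadratic growth. Proposition VI.3 gives sufficient conditions for (R2). The algorithm uses none of $p$, $q$, $C$, and $\Delta_0$.

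**Theorem VI.2** *(Rate of convergence):* Let Assumption III.1 hold and let (2) be $(p,q)$-regular. There is $j_0$, depending only on $p,q,d,C,\Delta_0,n_x,D,T_0$, and the function $\epsilon$, with the following property. For each $j\ge j_0$, conditionally on any sample sequence in $\mathcal E$,
$$J^j-J^*\le\max\Big\{C\epsilon(N_j/2),\ \Big(\frac{(\ln j)^{n_x+7}}{j}\Big)^{1/d}\Big\}\tag{7}$$
with probability at least $1-j^{-2}$.

Suppose also that $g$ is Lipschitz in $x$, uniformly in $w$, and let $M_j$ count the solves in the first $j$ iterations. Then, almost surely on $\mathcal E$,
$$J^j-J^*=O\big(\sqrt{\ln\ln N_j/N_j}\big)+\tilde O\big(M_j^{-1/d}\big).\tag{8}$$
The second term can be omitted if $n_x(1/q-1/p)<2$.

*Proof.* Constants in the proof of (7) depend only on the listed quantities, and $j$ is large. Put $j'=j-\lfloor j/(2H_j)\rfloor\ge j/2$. Then $N_j-N_{j'}\le j/2\le N_j/2$. Condition on the samples and on all draws made before the sweep of iteration $j'$. Define
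$$\bar\Delta=\max\big\{C\epsilon(N_{j'}),\ ((\ln j)^{n_x+7}/j)^{1/d}\big\}.$$
We have $j^{-1/d}\le\bar\Delta\le\Delta_0$, and it suffices to prove $J^j\le J^*+\bar\Delta$ with the stated probability.

Call the numbers $\bar\Delta,2\bar\Delta,4\bar\Delta,\dots$ that do not exceed $\Delta_0$ *levels*. There are $O(\ln j)$ levels, and each has $\lambda=O(\ln j)$. At every level $\Delta$, therefore,
$$\mathcal X_{\Delta/C}\subseteq\mathcal C^{j'},\qquad t_m\le H_{j'},\qquad h\ge2^{-H_{j'}}D.\tag{9}$$
List the balls from (R2) by decreasing level and, within a level, by decreasing $k$. The list has $O(\ln^2j)$ entries. A sweep in iterations $j',\dots,j-1$ scores a *hit* if its probe at the relevant time $t_k$ falls in the first ball of the list that has not yet been hit. We count at most one hit per sweep.

*Step 1: Once all balls of level $\Delta$ are hit, all later runs cost at most $J^*+\Delta$.* Let $b_k$ be the probe that hits ball $k$, in iteration $i_k$. Then $i_{m-1}<\dots<i_1$. Take the path from (R2) through these points, and split it at the times $t_k$ into $\sigma_0,\dots,\sigma_{m-1}$. By (9), these pieces lie in $\mathcal C^{j'}$.

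We claim that the solve at $b_k$ stores a plan of cost at most $\sum_{l\ge k}J(\sigma_l)$. For $k=m-1$, this follows from Lemma V.1 and $t_m\le H_{j'}$. For smaller $k$, the plan already stored from $b_{k+1}$ has length at most $H_{i_{k+1}}-t_{k+1}$. Together with $\sigma_k$, it has length at most $H_{i_k}-t_k$, so Lemma V.1 applies again. One more application, with $\sigma_0$, and (6) give $J^{i_1+1}\le J^*+\Delta$. Monotonicity covers the later runs.

*Step 2: Probability of a hit.* Suppose that the next ball in iteration $i$ is $B_h(y_k)$, of level $\Delta$. Let $R$ be the largest distance from $x_{t_k}^i$ to a point of this ball. The ball lies in $\mathcal X$ by (R2), so $h\le R\le D$.

If $\Delta$ is the top level, then $2\Delta>\Delta_0$ and $R\le D(2\Delta/\Delta_0)^{1/p}$. Otherwise, Step 1 gives $J^i\le J^*+2\Delta$. Applying (R1) to run $i$ and to the path through the centers $y_k$ gives
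$$R\le C(2\Delta)^{1/p}+C\Delta^{1/p}+h\le4C\Delta^{1/p}.$$
In both cases $R=O(\Delta^{1/p})$.

By (9), some $\ell\in\{0,\dots,H_i\}$ satisfies $R\le2^{-\ell}D<2R$. The conditional probability of a hit is therefore at least
$$\frac1{H_j+1}\Big(\frac h{2R}\Big)^{n_x}\ge\frac{c_1\Delta^d}{(\ln j)^{n_x+2}}\ge\frac{c_1\ln^5j}{j}$$
for a constant $c_1>0$.

*Step 3: Counting hits.* The probability that the list is not exhausted is at most the probability that a binomial variable, with $j-j'$ trials and success probability $c_1\ln^5j/j$, is smaller than the length of the list. Its mean is at least $c_2\ln^3j$ for a constant $c_2>0$, which exceeds twice that length. Chernoff's inequality bounds this probability by $\exp(-c_2\ln^3j/8)\le j^{-2}$. Step 1 now proves (7).

The Borel–Cantelli lemma and Lemma IV.1 give (8), because $j\le M_j=O(j\ln^2j)$. If $d<2$, the second term of (7) is $o(N_j^{-1/2})$, because $N_j=O(j\ln^2j)$. ∎

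We next derive (R2) from conditions on the problem data. Given times $t_k$, let $F_k(a,\mathbf v)$ be the state reached from $a$ under a sequence $\mathbf v$ of $t_{k+1}-t_k$ inputs. Write $z_k=x^*_{t_k}$, and let $\mathbf u_k^*$ be the optimal inputs on the window from $t_k$ to $t_{k+1}$.

**Proposition VI.3** *(Sufficient conditions for (R2)):* Let Assumption III.1 hold. Let $f$ and $r$ be $C^2$ near $\mathcal X\times\mathcal U$, with $\nabla^2r(x_F,0)\succ0$ and $(x_F,0)\in\mathcal O\times\operatorname{int}\mathcal U$. Let the linearization at $(x_F,0)$ be controllable in $K$ steps. Suppose there are an optimal trajectory, an index $n\ge1$, and times $0=t_0<t_1<\cdots$ such that:

- $t_{k+1}-t_k\le K$, with equality for $k\ge n$;
- $(x_t^*,u_t^*)\in\mathcal O\times\operatorname{int}\mathcal U$ for $t\ge t_n$;
- $\partial_{\mathbf v}F_k(z_k,\mathbf u_k^*)$ is onto for every $k$.

Then (R2) holds in each of the following cases.

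**(a)** It holds with $q=1$ under a Slater-type condition: for all small $s>0$, there is a path of length $t_n$ from $x_S$ to $z_n$, within $O(s)$ of the optimal one, such that the $s$-balls about its inputs lie in $\mathcal U$ and those about its states $x_1,\dots,x_{t_n}$ lie in $\mathcal X_s$.

**(b)** It holds with $q=2$ under a constraint qualification on windows. Near the optimal states and inputs up to time $t_n$, the sets $\mathcal X$ and $\mathcal U$ are given by finitely many $C^2$ inequalities, and $\rho$ is $C^2$ where its constraint is active. No state or risk constraint is active at $t_1,\dots,t_n$. For each $k<n$, the gradients in $\mathbf v$ of the components of $F_k$ and of the constraints active in window $k$ are linearly independent, disregarding constraints on $x_0$.

*Proof.* We begin with three facts common to both cases.

First, the closure of $\{(x_t^*,u_t^*)\}_{t\ge t_n}$ is a compact subset of $\mathcal O\times\operatorname{int}\mathcal U$. Hence, for some $s_0>0$, the $s_0$-balls about these states and inputs lie in $\mathcal X_{s_0}$ and $\mathcal U$.

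Second, let $E_k$ be a right inverse of $\partial_{\mathbf v}F_k(z_k,\mathbf u_k^*)$, and solve $F_k(a,\mathbf v+E_k\omega)=b$ for $\omega$ by the implicit function theorem. This gives a $C^2$ steering map $U_k(a,b,\mathbf v)=\mathbf v+E_k\omega$ near $(z_k,z_{k+1},\mathbf u_k^*)$. It satisfies $F_k(a,U_k)=b$, and $U_k=\mathbf v$ whenever $F_k(a,\mathbf v)=b$. For all large $k$ we use the single map constructed in this way at $(x_F,x_F,0)$. The neighborhood sizes and derivative bounds are then uniform in $k$.

Third, let $V_t$ be the cost of the optimal trajectory from time $t$ on. For large $t$, steering from $x_t^*$ to $x_F$ is feasible, so
$$V_t=O(\|x_t^*-x_F\|^2)=O(r(x_t^*,u_t^*))=O(V_t-V_{t+1}).$$
Thus $V_t$ and $\|x_t^*-x_F\|$ decay geometrically. We can choose $m>n$ with $t_m=O(\lambda)$ and $\|z_m-x_F\|\le\Delta^2$.

Put $b_0=x_S$, $b_m=x_F$, and $s=\Delta/C$. The implied constants here and below do not depend on $C$.

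(a) Continue the assumed path by the optimal trajectory. Let $y_k$ be its state at time $t_k$, and let $\mathbf v_k$ be its inputs on window $k$. Given $b_k\in B_h(y_k)$, apply $U_k(b_k,b_{k+1},\mathbf v_k)$ on window $k$. For small $\Delta$ we have $\Delta^2\le h$, so every state and input moves by $O(h)=O(s/\lambda)$. The resulting path therefore has admissible inputs and lies in $\mathcal X_s$. Its cost is at most $J^*+O(s+mh)=J^*+O(\Delta/C)$.

(b) Take $y_k=z_k$. For $k<n$, apply the implicit function theorem to the endpoint equation together with the active constraints. Hold the active risks at $\delta-s$ and the other active constraints at equality. This gives a $C^2$ family of paths from $a$ to $b$. The inactive constraints keep their slack, so these paths lie in $\mathcal X_s$ for small $s\ge0$ and endpoints near $z_k,z_{k+1}$, with $a=x_S$ when $k=0$. For $k\ge n$, use $U_k(a,b,\mathbf u_k^*)$.

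Let $\varphi_k(a,b,s)$ be the cost on window $k$. It depends on $s$ only for $k<n$. At $s=0$, moving a single point $z_k$, $k\ge1$, slightly in any direction produces a feasible trajectory. Optimality gives
$$\partial_b\varphi_{k-1}(z_{k-1},z_k,0)+\partial_a\varphi_k(z_k,z_{k+1},0)=0.$$
The linear terms in $b_k-z_k$ thus cancel for $1\le k<m$, and Taylor's theorem yields
$$\sum_{k<m}\varphi_k(b_k,b_{k+1},s)\le J^*+O(s+mh^2+\Delta^2)=J^*+O(\Delta/C+\Delta^2).$$

In both cases, choosing $C$ large and then $\Delta_0$ small proves (R2). ∎

Case (a) permits a nonsmooth risk and constraints that stay active for longer than the horizon. It gives $d=n_x$, or $d=n_x/2$ under quadratic growth. Case (b) with quadratic growth gives $p=q=2$, so only the statistical term remains in (8). The threshold $j_0$ can still grow rapidly with $n_x$.

## VII. Limits on Performance

### A. Number of Samples

Let $J^*(\mu)$ be the value of (2) under $\mu$. We call the problem *sensitive* with slope $\kappa>0$ if there is a bounded measurable $\psi$, with $\mathbb E^{\mathbb P}\psi=0$ and $\mathbb E^{\mathbb P}\psi^2=1$, such that
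$$J^*(\mathbb P_s)\ge J^*+\kappa s\quad\text{for all small }s>0,\qquad d\mathbb P_s=(1+s\psi)\,d\mathbb P.$$
For any scheme, let $\underline J(N)$ be the infimum of the costs of the runs it completes after reading at most $N$ samples. The scheme may be randomized and may use any horizon and any amount of computation.

**Proposition VII.1** *(Statistical lower bound):* On a sensitive problem, every $\zeta$-safe scheme satisfies, with probability at least $\zeta$,
$$\limsup_{N\to\infty}\ (\underline J(N)-J^*)\sqrt{N/\ln\ln N}\ \ge\ \kappa/\sqrt2.$$

*Proof.* For large $i$, put $n_i=i!$ and $s_i^2=\ln i/(2n_i)$, and let $A_i$ be the event $\underline J(n_i)<J^*+\kappa s_i$. It depends only on the first $n_i$ samples and the scheme's own randomness. Define
$$L_i'=\prod_{l\le n_{i-1}}(1+s_i\psi(w_l)),\qquad L_i=\prod_{n_{i-1}<l\le n_i}(1+s_i\psi(w_l)).$$
All expectations below are under $\mathbb P$. On $A_i$, some run is infeasible for $\mathbb P_{s_i}$. Safety therefore gives $\mathbb E[L_i'L_i\mathbf 1_{A_i}]\le1-\zeta$. By independence and the Cauchy–Schwarz inequality,
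$$\mathbb E[L_i|L_i'-1|]\le\big((1+s_i^2)^{n_{i-1}}-1\big)^{1/2}\le\big(i^{1/(2i)}-1\big)^{1/2}\to0.$$
Hence $\mathbb E[L_i\mathbf 1_{A_i}]\le1-\zeta+o(1)$.

The variables $L_i$ are independent, with mean one and $\mathbb EL_i^2\le e^{n_is_i^2}=\sqrt i$. Their average $\bar L_I$ over $I<i\le2I$ has variance at most $\sqrt{2I}/I$, so it tends to one in mean square. For $A=\bigcap_{i\ge i_0}A_i$, it follows that
$$\Pr(A)=\lim_{I\to\infty}\mathbb E[\bar L_I\mathbf 1_A]\le1-\zeta.$$
Let $i_0\to\infty$. With probability at least $\zeta$, infinitely many of the events $A_i$ fail. The claim follows from $\ln\ln n_i\sim\ln i$. ∎

For Algorithm 1, $\underline J(N)=J^j$ when $N_j\le N<N_{j+1}$, and $N_{j+1}/N_j\to1$. The bound thus matches the first term of (8) up to a constant factor.

### B. Number of Solves

Consider a method that knows all problem data except $r$. A *$K$-query* specifies a nonempty compact set $\Gamma$ of paths of a common length at most $K$, and a continuous function $\Theta$ on $\Gamma$. The answer is a minimizer of $J+\Theta$ over $\Gamma$, together with its stage costs. This covers (5), free initial states, continuous learned terminal costs, and pointwise evaluation of $r$. After evaluating the initial path, Algorithm 1 needs at most $3H_j$ queries in iteration $j$.

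**Proposition VII.2** *(Computational lower bound):* Fix $n_x$, $K$, and $1\le q<p\le\infty$, and let $d=n_x(1/q-1/p)$. Consider any randomized method that makes at most $M\ge1$ $K$-queries and outputs a path from $x_S$ to $x_F$. There are a $(p,q)$-regular instance satisfying Assumptions III.1 and III.2, and a rule for choosing minimizers, for which the output costs at least
$$J^*+(K+2)^{-q}(10M)^{-1/d}$$
with probability at least $1/2$. All data other than $r$, and the constants $C$ and $\Delta_0$, are independent of $M$ and of the method.

*Proof.* The construction hides the optimum in two stage costs that no single path of length $K$ can both incur.

*Instances.* Put $T=K+2$, and let $e_1$ be the first unit vector. The states are $\langle t,z\rangle=5te_1+z$, with layer $t\in\{0,\dots,T\}$ and $z\in B_2(0)$. Set $\mathcal U=B_2(0)$, $g\equiv0$, and
$$f(\langle t,z\rangle,u)=\langle\min\{t+1,T\},u\rangle,\qquad x_S=\langle0,0\rangle,\qquad x_F=\langle T,0\rangle.$$
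The initial path uses zero inputs.

Let $\eta=(10M)^{-1/(qd)}$ and $R=\eta^{q/p}\le1$. Let $\mathcal G$ be a maximal subset of $B_R(0)$ with pairwise distances at least $\eta$. Comparing volumes gives $|\mathcal G|\ge(R/\eta)^{n_x}=10M$. For sets $\mathsf A,\mathsf B\subseteq\mathcal G$ with $\mathsf A\cap\mathsf B=\{a^*\}$, define
$$r(\langle t,z\rangle,u)=\begin{cases}1,&t=0,\\1+\|u-z\|^q+\mathbf 1_{\{t=1\}}\operatorname{dist}(z,\mathsf A)^q,&1\le t\le K,\\1+\operatorname{dist}(z,\mathsf B)^q,&t=K+1,\\\|z\|^q+\|u\|^q,&t=T.\end{cases}$$
Both assumptions hold. Writing $z_t$ for the $z$-coordinate at time $t$, the optimum has $z_1=\dots=z_{K+1}=a^*$ and $z_t=0$ for $t\ge T$. Its cost is $J^*=T$.

*Regularity.* Consider a trajectory with excess cost at most $\Delta\le1$. Let $a\in\mathsf A$ be nearest to $z_1$, and let $b\in\mathsf B$ be nearest to $z_{K+1}$. Each distance that enters the cost is at most $\Delta^{1/q}$. Hence $\|a-b\|\le T\Delta^{1/q}$, and $\|z_t-a\|\le T\Delta^{1/q}$ for $1\le t\le K+1$.

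If $T\Delta^{1/q}<\eta$, then $a=b=a^*$. Otherwise, $\|a-a^*\|\le2R\le2T\Delta^{1/p}$. Also $\|z_t\|\le\Delta^{1/q}$ for $t\ge T$. Thus (R1) holds with constant $3T$.

For (R2), take $m=T$, $t_k=k$, and $y_k=\langle k,a^*\rangle$. Displacing these points by at most $h$ adds at most $(2+2^qK)h^q$ to the cost. The instance is therefore regular with $C=3\cdot2^qT$ and $\Delta_0=1/e$.

The argument also shows that an output with excess cost below $(\eta/T)^q$ has $\|z_1-a^*\|<\eta/3$. Such an output identifies $a^*$ as the point of $\mathcal G$ nearest to $z_1$.

*Answering queries.* Split $\Gamma$ into three compact parts: paths that pay a stage cost in layer $1$, paths that pay one in layer $K+1$, and the rest. These parts are disjoint because paths have length at most $K$. On the first part, the objective has the form
$$\Psi(\sigma)+\min_{a\in\mathsf A}\|z_1-a\|^q,$$
where $\Psi$ does not depend on $\mathsf A$ or $\mathsf B$. For each $a\in\mathcal G$, fix a minimizer $\sigma_a$ of $\Psi+\|z_1-a\|^q$, with value $v(a)$.

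Scan $\mathcal G$ in increasing order of $v$ until the first $a\in\mathsf A$ is found. Then $\sigma_a$ is optimal on this part. Moreover, $a$ is a nearest point of $\mathsf A$ to its $z_1$, since a nearer point would have a smaller $v$. The scan thus determines $\sigma_a$ and its stage costs. Treat the second part in the same way with $\mathsf B$. The third part needs no hidden information, so at most two scans answer a query.

*Counting.* Partition $\mathcal G$ into $\mathsf A_0$ and $\mathsf B_0$ by independent fair coins. Draw $a^*$ independently and uniformly, and add it to both sets to obtain $\mathsf A$ and $\mathsf B$.

Consider a reference experiment in which the scans use $\mathsf A_0$ and $\mathsf B_0$. Stop it if all of $\mathcal G$ has been inspected. Each previously uninspected point ends a scan with conditional probability $1/2$, so a scan inspects at most two new points on average. Let $I$ consist of all inspected points and a point of $\mathcal G$ nearest to the output's $z_1$, if there is an output. Then $I$ is independent of $a^*$, and
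$$\Pr(a^*\in I)\le\frac{4M+1}{10M}\le\frac12.$$
If $a^*\notin I$, the true experiment has the same answers and the same output, whose excess cost is then at least $(\eta/T)^q$. Averaging yields one pair $(\mathsf A,\mathsf B)$ with the required property. ∎

The bound (7) is uniform over these instances. Its exponent $1/d$ is therefore optimal for this class in the query model.

### C. Storing Only Visited States

The last result explains why Algorithm 1 stores plans that were never executed.

**Proposition VII.3** *(Visited states do not suffice):* For every $K$, there is a scalar linear system with quadratic cost and deterministic obstacles, satisfying Assumptions III.1 and III.2, with the following property. Suppose that all runs of a scheme are feasible, and that the first input of each run begins a feasible $K$-step path ending at a state of an earlier run or of the initial path. Then $J^j\ge J^\circ+3$ for all $j$.

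*Proof.* Let $o_t=2^{K+3-t}$, $x_S=o_0$, $x_F=0$, $\mathcal X=[-2o_0,2o_0]$, and $\mathcal U=[-1,1]$. Take
$$f(x,u)=\frac x2+u,\qquad r(x,u)=x^2+u^2,\qquad g(x,w)=\delta+0.8-\min_{1\le t\le K}|x-o_t|.$$
The offset $\xi_t=x_t-o_t$ obeys $\xi_{t+1}=\xi_t/2+u_t$, so $|\xi_t|<2$. Feasibility requires $|\xi_t|\ge0.8$ for $1\le t\le K$. The sign cannot change during this time, since $\xi_t\ge0.8$ implies $\xi_{t+1}\ge-0.6$, and symmetrically. Call a feasible path from $x_S$ *upper* or *lower* according to this sign.

Let the initial path have $\xi_t=0.9$ for $1\le t\le K$, then use zero input until $x\le2$, and then step to zero. Both assumptions hold.

A lower path has $x_K\in(6,7.2]$. An upper trajectory never enters this interval, because its states are at least $8.8$ up to time $K$ and below $6$ afterwards. By induction, all runs are upper. Each therefore costs at least
$$\sum_{t=0}^Ko_t^2+1.6\sum_{t=1}^Ko_t.$$
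The lower trajectory with $\xi_t=-0.9$ for $1\le t\le K$ and zero input afterwards is strictly feasible. It costs at most
$$\sum_{t=0}^Ko_t^2-\sum_{t=1}^K(1.8\,o_t-2)+\frac{64}3.$$
The difference is at least $3.4\cdot8-2-64/3>3$. ∎

This applies to the scheme of [1] with any choice of ambiguity sets. On the same instance, Algorithm 1 satisfies the conclusion of Theorem V.2(3).

## VIII. Example

*1) Setup:* Let $f(x,u)=x+u$, $r(x,u)=x^2+u^2$, $\mathcal X=\mathcal U=[-2,2]$, $x_S=1$, $x_F=0$, and $K=2$. An obstacle has center $0.4$ and random radius $w\in\{0,0.2\}$:
$$g(x,w)=\delta+w-|x-0.4|,\qquad\mathbb P(w=0.2)=\beta/2.$$
The risk constraint excludes the interval $(0.3,0.5)$. The initial path goes from $1$ to $0$ in one step.

*2) Results:* Put $P=(1+\sqrt5)/2$ and $a=1/(1+P)\approx0.382$. Completing squares shows that a trajectory of finite cost has cost
$$P+(1+P)\sum_{t\ge0}(x_{t+1}-ax_t)^2.$$
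The optimum is therefore $x_t^*=0.3a^{t-1}$ for $t\ge1$. A small excess cost $\Delta$ forces $|x_1-0.3|=O(\Delta)$ and $|x_{t+1}-ax_t|\le\sqrt\Delta$ for $t\ge1$. Thus (R1) holds with $p=2$.

Proposition VI.3(b) applies with $t_k=2k$ and $n=1$. The only active constraint is the risk at time $1$, and the gradients of $x_2$ and $\rho(x_1)$ with respect to $(u_0,u_1)$ are $(1,1)$ and $(1,0)$. The problem is thus $(2,2)$-regular.

For $\mu$ near $\mathbb P$, the excluded interval has half-width $R_\mu=0.2\,\mu(w=0.2)/\beta$, and
$$J^*(\mu)=P+(1+P)(a-0.4+R_\mu)^2.$$
This has a positive derivative in $\mu(w=0.2)$, so the problem is sensitive.

By Theorem VI.2 and Proposition VII.1, Algorithm 1 attains the optimal order $\sqrt{\ln\ln N/N}$ here, with probability at least $\zeta$. In contrast, the first run of the scheme in [1] follows $x_{t+1}=x_t/3$ after its first step and never reaches the target exactly.

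## IX. Conclusions

Given a robust initial path, permanent certificates and deadlines make iterative risk-constrained MPC terminate in every run, keep its costs nonincreasing, and stay safe over all iterations with a prescribed probability. Under local reachability of the target, stored random plans also bring its cost down to the strictly feasible optimum. For regular problems with a Lipschitz constraint function, we obtained a rate whose statistical term is optimal on sensitive instances and whose computational exponent is optimal in the $K$-query model. Inexact solvers, bounded memory, and model error remain open.

## Appendix

The following standard estimates were used in Lemma IV.1. Let
$$Z_N=\sup_{\phi\in\mathcal F}\Big|\frac1N\sum_{l=1}^N\phi(w_l)-\mathbb E^{\mathbb P}\phi\Big|.$$

**Proposition A.1** *(Uniform deviations):* For $\alpha\in(0,1)$, we have $Z_N\le a_N+G\sqrt{2\ln(1/\alpha)/N}$ with probability at least $1-\alpha$. Moreover, $a_N\to0$. If $g$ is Lipschitz in $x$, uniformly in $w$, then $a_N=O(N^{-1/2})$.

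*Proof.* The case $G=0$ is trivial. Functions in $\mathcal F$ take values in $[0,2G]$, so changing one sample changes $Z_N$ by at most $2G/N$. The bounded differences inequality [19] gives $\Pr(Z_N>\mathbb EZ_N+t)\le e^{-Nt^2/(2G^2)}$, which proves the first claim.

By continuity of $g$, the class $\mathcal F$ is compact in the supremum norm. Let $n_\gamma$ be the size of a smallest $\gamma$-net. Hoeffding's lemma and the maximal inequality for finitely many sub-Gaussian variables give
$$a_N\le\inf_{\gamma>0}\Big\{2\gamma+G\sqrt{2\ln(2n_\gamma)/N}\Big\}\to0.$$
A $\gamma$-net also gives $n_\gamma$ brackets of width $2\gamma$ under every distribution. The bracketing bound [20, Cor. 19.35] therefore yields
$$a_N\le\frac{c}{\sqrt N}\int_0^{2G}\sqrt{1+\ln n_\gamma}\,d\gamma$$
with a universal constant $c$. In the Lipschitz case $n_\gamma=O(\gamma^{-n_x-1})$, so the integral is finite. ∎
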